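# THE PRICE OF CONFORMAL CALIBRATION IN ONE-HIT DETECTION: SHARP RATES AT EVERY HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One-hit detection asks when to stop a stream of at most $T$ generated candidates and declare that one of them has a target property. Conformalized Optimal Stopping (COS) does this with finite-sample false-alarm control, using $n$ reference scores and $B$ simulated null trajectories. Its reward loss relative to the oracle was known to be $O(\sqrt{\log n/n}+1/\sqrt B)$ for fixed $T$. We show that, under the same assumptions, the loss is $\Theta(1/n+1/B)$. The upper bound holds under a weaker assumption and with a constant independent of the horizon. The lower bound of order $1/n$ holds on each instance for every distribution-free procedure. We also determine the role of the hit probability $b$. With $T_b=\min\{T,b^{-2}\}$ and $n\ge T_b$, the best achievable loss, in the worst case over rewards bounded by one, has order $bT_b^{3/2}/n$. COS attains this order.

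## 1 INTRODUCTION

A generative model proposes candidates one at a time, and checking whether a candidate is a *hit* is expensive. Cheap screening scores can indicate when the candidates produced so far probably include a hit. Interpreting these scores requires verified non-hits, which are also expensive, so it matters how many are needed.

Let $A_t\in\{0,1\}$ be the unobserved hit indicator of candidate $t$, and let $\nu^*=\inf\{t:A_t=1\}$, with $\inf\varnothing=\infty$. Given rewards $w_1\ge\dots\ge w_T>0$ and a level $\alpha\in(0,1)$, Anonymous (2026) posed the problem

$$\max_\tau\ J_w(\tau):=\mathbb E_{\mathcal A}[w_\tau\mathbf 1\{\nu^*\le\tau\le T\}]\qquad\text{s.t.}\qquad \mathbb P_0(\tau\le T)\le\alpha. \tag{1}$$

Under $\mathbb P_0$ there are no hits. Under the working alternative $\mathbb P_{\mathcal A}$, hits occur with probability $b$ and have p-value density $f_1$. That paper solves (1) when the null score distribution is known, and introduces COS for the case where it is not. Its Theorem 3 bounds the difference between the two rewards by

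$$O\big(\sqrt{\log n/n}+1/\sqrt B\big), \tag{2}$$

provided $f_1$ is Lipschitz and the log evidence has a bounded density. The explicit estimate behind (2) contains a factor $\max_t w_t\bar m^t$ with $\bar m>1$, which can be exponential in $T$. We know of no better upper bound for this problem, and of no lower bound.

We analyze the same procedure, unchanged, and make three contributions.

(1) **A faster rate, uniformly in the horizon.** With $T_b=\min\{T,b^{-2}\}$, COS loses at most $Cw_1(bT_b^{3/2}/n+1/B)$. The constant is uniform over horizons, reward schedules, and $b$ bounded away from one (Theorem 1).

(2) **Matching lower bounds.** On every instance covered by (2), every distribution-free rule loses at least $c/n$, and COS loses at least $c(1/n+1/B)$ (Theorem 2). The factor $bT_b^{3/2}$ is also optimal (Theorem 3).

(3) **A weaker assumption.** The upper bound replaces the bounded density by a bound on how often $f_1$ takes each value. Neither this bound nor the Lipschitz condition can simply be dropped (Section 5).

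## 2 RELATED WORK

**Certifying generated candidates.** Laghuvarapu et al. (2026) certify that a generated batch contains a hit. Cho & Sun (2026) and Hegazy et al. (2026) give valid stopping rules for generator–verifier loops. The closest work is Anonymous (2026), to which the model, the oracle rule, COS and its validity are all due.

**Online stopping.** Clerico et al. (2026) give a Bellman formulation of testing with time-dependent rewards. Belomestny (2011) shows that, under a margin condition, errors in continuation values affect a stopping rule only at higher order, as in plug-in classification (Audibert & Tsybakov, 2007). This is the idea behind our $1/n$ rate. His bound adds one term per exercise date. To obtain the sharp dependence on $T$ and $b$, we treat whole blocks of dates together, and we do not assume a margin condition.

**Conformal inference and Monte Carlo testing.** Bates et al. (2023) and Gazin et al. (2024) study conformal p-values with a shared reference. Ding et al. (2026) calibrate e-process boundaries on null trajectories, with quantile error $O(B^{-1/2})$. Writing the power of a Monte Carlo test as a Beta average is classical (Jöckel, 1986), as is a power loss of order $1/B$ in smooth fixed-sample problems (Hall & Titterington, 1989). What we add is the smoothness of the value of (1) in $\alpha$, uniformly in $T$. Our lower bounds perturb the unknown null distribution along a one-dimensional submodel, an idea that goes back to Stein (1956).

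## 3 STABILITY OF OPTIMAL STOPPING WITH INDEPENDENT p-VALUES

This section recalls the oracle rule and shows that its loss under perturbed inputs is quadratic. Proofs are in Appendices A and B.

### 3.1 Working alternative and the oracle rule

Under $\mathbb P_0$, the p-values $\mathbf P=(P_1,\dots,P_T)$ are i.i.d. uniform. Under $\mathbb P_{\mathcal A}$, the pairs $(A_t,P_t)$ are i.i.d. with $A_t\sim\mathrm{Bernoulli}(b)$, and $P_t$ is uniform if $A_t=0$ and has density $f_1$ if $A_t=1$. For a path $z$, put

$$r=1-b,\qquad m=r+bf_1,\qquad \ell=\log(m/r),\qquad Z_t(z)=\sum_{s\le t}\ell(z_s).$$

Write $Z_t=Z_t(\mathbf P)$. Then $q_t=e^{-Z_t}$ is the posterior probability of no hit so far, and $L_t=r^te^{Z_t}$ is the likelihood ratio.

A *rule* is a stopping time with values in $\{1,\dots,T,\infty\}$ for the filtration $\mathcal F_t$ generated by $(\xi,P_{1:t})$. The side information $\xi$ is independent of the candidates and has the same law under both hypotheses. Let $J_w^*(a)$ be the value of (1) over all rules at level $a$.

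For a multiplier $\lambda\ge0$, let $v_t=w_tr^t+\lambda$ for $t\le T$. Starting from $V_{T+1}=0$, define for $q\ge0$

$$R_t(q)=w_t-v_tr^{-t}q,\qquad C_t(q)=\int_0^1V_{t+1}(qe^{-\ell(p)})m(p)\,dp,\qquad V_t=\max\{R_t,C_t\}.$$

The advantage $D_t=R_t-C_t$ has a unique zero $c_t\ge 0$. With $\beta_t=-\log c_t$, the *Bellman action* at a prefix $z\in[0,1]^t$ is to stop if $Z_t(z)>\beta_t$ and to continue otherwise. Let $\tau_\lambda(z)$ be the resulting stopping time.

We use three facts from Anonymous (2026, Proposition 1, Theorem 1 and Appendices C and E). They hold whenever $f_1(P)$ is non-atomic for uniform $P$.

- **(F1)** For each rule $\sigma$, $J_w(\sigma)-\lambda\mathbb P_0(\sigma\le T)=\mathbb E_{\mathcal A}[R_\sigma(q_\sigma);\sigma\le T]$. The maximum is $V_0(\lambda)=\mathbb E_{\mathcal A}V_1(q_1)$, attained by $\tau_\lambda(\mathbf P)$.
- **(F2)** Each path $z$ has a critical multiplier $\Gamma(z)$ such that $\tau_\lambda(z)\le T$ if and only if $\Gamma(z)>\lambda$.
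- **(F3)** The map $\lambda\mapsto\mathbb P_0(\tau_\lambda(\mathbf P)\le T)$ takes every value in $(0,1)$.

Let $\lambda^*$ be the least multiplier giving level $\alpha$. The *oracle* is $\tau^*=\tau_{\lambda^*}(\mathbf P)$. By (F1), $J_w^*(\alpha)=J_w(\tau^*)=V_0(\lambda^*)+\lambda^*\alpha$, and hence $\lambda^*\le w_1/\alpha$.

Define the *loss* and the *Lagrangian regret* of a rule by

$$\Delta(\sigma)=J_w^*(\alpha)-J_w(\sigma),\qquad \mathcal R_\lambda(\sigma)=V_0(\lambda)-J_w(\sigma)+\lambda\mathbb P_0(\sigma\le T)\ge 0.$$

They are related by

$$\Delta(\sigma)=\mathcal R_{\lambda^*}(\sigma)+\lambda^*\{\alpha-\mathbb P_0(\sigma\le T)\}. \tag{3}$$

### 3.2 Quadratic stability of the stopping family

Let $P$ be uniform. We consider two conditions.

- **(M)** $f_1(P)$ has a bounded density.
- **(N)** $f_1(P)$ is non-atomic, and there is $N<\infty$ such that $\#\{p:f_1(p)=y\}\le N$ for almost every $y$.

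For Lipschitz $f_1$, condition (M) is equivalent to the density assumption behind (2), and it implies (N); see Appendix A.2. From now on, fix $\bar b\in(0,1)$, let $b\in(0,\bar b]$, and put $T_b=\min\{T,b^{-2}\}$.

Let $\delta>0$ and $\gamma\in\{1/2,1\}$. Call a rule $\sigma$ *$(\delta,\gamma)$-accurate for $\lambda$* if, almost surely, its action at each time $t\le\min\{\sigma,T\}$ is the Bellman action at some $z\in[0,1]^t$ with

$$\|z-P_{1:t}\|_\infty\le\delta,\qquad \|z-P_{1:t}\|_1\le t^\gamma\delta.$$

**Proposition 1.** *Suppose $f_1$ is Lipschitz and satisfies (N). There is $C=C(f_1,\bar b)$ such that every rule that is $(\delta,\gamma)$-accurate for $\lambda$ satisfies*

$$\mathcal R_\lambda(\sigma)\le C(w_1+\lambda)\,b\,T_b^{2\gamma-1/2}\,\delta^2 .$$

The case $\gamma=1$ will control the effect of the reference sample. The case $\gamma=1/2$, together with isoperimetry, controls the effect of changing the level. Let $\Phi$ be the standard normal distribution function.

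**Proposition 2.** *Under the same assumptions, for all $a\in(0,1)$,*

$$J_w^*(a)\ge J_w^*(\alpha)+\lambda^*(a-\alpha)-C(w_1+\lambda^*)\,b\sqrt{T_b}\,\{\Phi^{-1}(a)-\Phi^{-1}(\alpha)\}^2 .$$

## 4 CONFORMALIZED OPTIMAL STOPPING WITH SHARP GUARANTEES

Candidates now carry scores $S_t$. Non-hit scores have a continuous distribution function $F_0$, and $P_t=F_0(S_t)$ follows the model of Section 3. An independent reference sample $S_1^0,\dots,S_n^0$ is drawn i.i.d. from $F_0$.

### 4.1 Reward loss of COS

With independent uniform variables $U_t$, the conformal p-values are

$$\widetilde P_t=\frac{\sum_{i\le n}\mathbf 1\{S_i^0<S_t\}+U_t}{n+1}.$$

The null law of $\widetilde{\mathbf P}$ does not depend on $F_0$. COS draws $B$ independent paths from this law and takes $\hat\lambda$ to be the $k$-th smallest of their critical multipliers, where $k=\lceil(B+1)(1-\alpha)\rceil$. It then stops at $\hat\tau=\tau_{\hat\lambda}(\widetilde{\mathbf P})$.

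We regard the reference, the $U_t$ and the simulated paths as side information. Thus $\Delta(\hat\tau)$ averages over all of them, and is exactly the quantity bounded in (2). Put

$$\alpha_B=\frac{\lfloor\alpha(B+1)\rfloor}{B+1},\qquad B_0=\frac{2}{\min\{\alpha,1-\alpha\}}.$$

**Theorem 1.** *Suppose $f_1$ is Lipschitz and satisfies (N). There is $C=C(f_1,\alpha,\bar b)$ such that, for all $b\le\bar b$, all $T,n\ge1$, all $B\ge B_0$ and all reward schedules,*

$$0\le\Delta(\hat\tau)\le Cw_1\,b\sqrt{T_b}\left(\frac{T_b}{n}+\frac1B\right)+\lambda^*(\alpha-\alpha_B).$$

The last term is at most $w_1/(\alpha B)$, and it vanishes when $\alpha(B+1)$ is an integer. Since $b\sqrt{T_b}\le1$, we obtain in particular

$$\Delta(\hat\tau)\le Cw_1\left(\frac{\min\{T,b^{-2}\}}{n}+\frac1B\right).$$

The horizon may therefore be arbitrarily large compared with $n$. The proof is in Appendix C.

### 4.2 Lower bounds for all distribution-free rules

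Consider any procedure that sees the reference, independent random seeds, and the raw scores as they arrive. Call it *distribution-free* if it stops by time $T$ with probability at most $\alpha$ whenever all $n+T$ scores are i.i.d. from a continuous distribution. COS is distribution-free (Anonymous, 2026, Theorem 2). A competitor need not use ranks, and it may be tailored to $b$, $f_1$, $w$ and even the true $F_0$.

**Theorem 2.** *Suppose $f_1$ is Lipschitz and satisfies (M). Fix $b,T,w$ and $\alpha$. There is $c>0$ such that, for every continuous $F_0$ and every $n\ge1$, each distribution-free rule has $\Delta(\sigma)\ge c/n$. Moreover, $\Delta(\hat\tau)\ge c(1/n+1/B)$ for $B\ge B_0$.*

Hence $\Delta(\hat\tau)=\Theta(1/n+1/B)$ on every instance covered by (2). The next result shows that the dependence on $b$ and $T$ in Theorem 1 is also correct.

**Theorem 3.** *Suppose $f_1$ is Lipschitz and satisfies (M). There is $c=c(f_1,\alpha,\bar b)>0$ such that the following hold for all $b\le\bar b$, $n\ge1$ and continuous $F_0$.*

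*(a) If $w_t\equiv1$ and $T\le b^{-2}$, every distribution-free rule has $\Delta(\sigma)\ge c\,bT^{3/2}/(n+T)$. For $B\ge B_0$,*

$$\Delta(\hat\tau)\ge c\,b\sqrt T\left(\frac{T}{n+T}+\frac1B\right)+\lambda^*(\alpha-\alpha_B).$$

*(b) For every $T$, with the infimum taken over distribution-free rules,*

$$\sup_{w:\,w_1=1}\ \inf_\sigma\ \Delta(\sigma)\ge c\,\frac{bT_b^{3/2}}{n+T_b}.$$

For $n\ge T$, part (a) matches Theorem 1 term by term. For $n\ge T_b$, part (b) shows that the optimal worst-case loss has order $bT_b^{3/2}/n$, which COS attains once $B$ is large enough. At horizons $T\ge b^{-2}$, guaranteeing a small loss $\varepsilon$ for all schedules with $w_1=1$ therefore takes order $b^{-2}/\varepsilon$ verified non-hits. Order $1/\varepsilon$ simulated paths suffice. Both theorems are proved in Appendix D.

## 5 EXAMPLES

**Smooth densities.** Condition (M) fails whenever $f_1'$ vanishes at a point, for example at a smooth interior mode. Theorem 1 covers every nonconstant polynomial density. It also covers every nonuniform Beta density with both parameters in $\{1\}\cup[2,\infty)$. Among these Beta densities, (2) applies only to $\mathrm{Beta}(1,2)$ and $\mathrm{Beta}(2,1)$.

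**Rough or oscillating densities.** The next proposition, proved in Appendix E, shows what happens outside the hypotheses of Theorem 1.

**Proposition 3.** *Let $\rho\in(0,1]$ and $B\ge B_0$.*

*(a) If $f_1$ is absolutely continuous, $\rho$-Hölder and satisfies (N), then for fixed $b,T,w,\alpha$,*
$$\Delta(\hat\tau)=O\big(n^{-(1+\rho)/2}+B^{-(1+\rho)/2}\big).$$

*(b) For $T=1$ and $\alpha=1/2$, some such $f_1$ has $\Delta(\hat\tau)\ge cn^{-(1+\rho)/2}$ for all $n$ and $B$.*

*(c) For $T=1$ and $\alpha=1/2$, some Lipschitz $f_1$ with $f_1(P)$ non-atomic has $\Delta(\hat\tau)\ge c/(\sqrt n\log^2n)$ for all large $n$ and all $B$.*

For instance, the $\mathrm{Beta}(1.5,3)$ alternative simulated by Anonymous (2026) is not covered by (2). Part (a) gives $O(n^{-3/4}+B^{-3/4})$ for it.

## 6 DISCUSSION

The reference sample and the simulation introduce errors of size $n^{-1/2}$ and $B^{-1/2}$, but COS pays only their squares. Bellman optimality removes the first-order effect on the Lagrangian, and rank calibration removes the first-order effect on the average level. Under (M), no distribution-free method improves on the resulting order in $n$.

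Several questions remain. Our results, like (2), concern the exact Bellman family evaluated under the working alternative. They do not treat estimation of $(b,f_1)$, or piecewise-constant densities, whose evidence has atoms. We have also not determined the best constants or their dependence on $\alpha$.

## A PRELIMINARIES

**Standing conventions.** Scaling $w$ and $\lambda$ together, we take $w_1=1$. The quantities $w_t,v_t,R_t,V_t$ are zero for $t>T$, including $t=\infty$. We write $|J|$ for Lebesgue measure. Unless stated otherwise, unindexed constants $C,c>0$ depend only on $(f_1,\bar b)$ in Appendices A and B, and also on $\alpha$ afterwards.

### A.1 The regret identity

We have $\int e^{-\ell}m=r$, and $v_t>v_{t+1}$ for $t\le T$. Backward induction shows that $V_t$ and $C_t$ are nonnegative and nonincreasing on $[0,\infty)$, with Lipschitz constants $v_tr^{-t}$ and $v_{t+1}r^{-t}$ respectively. Hence $D_t$ decreases strictly from $D_t(0)=w_t-w_{t+1}\ge0$, and

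$$(v_t-v_{t+1})r^{-t}|q-c_t|\le|D_t(q)|\le v_tr^{-t}|q-c_t|. \tag{A.1}$$

Put $X_t=Z_t-\beta_t\in[-\infty,\infty)$. Since $R_t(c_t)=C_t(c_t)\ge0$, we have $v_tr^{-t}c_t\le1$. When $c_t>0$, (A.1) therefore gives

$$|D_t(q_t)|\le|e^{-X_t}-1|\le e^{|X_t|}|X_t|. \tag{A.2}$$

Next, $V_t=C_t+D_t^+=R_t+D_t^-$ and $C_t(q_t)=\mathbb E_{\mathcal A}[V_{t+1}(q_{t+1})\mid\mathcal F_t]$. For stopping times $\eta\le\zeta$ and $G\in\mathcal F_\eta$, telescoping gives

$$\mathbb E_{\mathcal A}[V_\eta(q_\eta)-V_\zeta(q_\zeta);G]=\mathbb E_{\mathcal A}\Big[\sum_{t\le T}D_t^+(q_t)\mathbf 1\{\eta\le t<\zeta\};G\Big]. \tag{A.3}$$

Taking $\eta=1$ and $\zeta=\sigma$, and using (F1), we get

$$\mathcal R_\lambda(\sigma)=\mathbb E_{\mathcal A}\sum_{t\le T}\big[D_t^+(q_t)\mathbf 1\{\sigma>t\}+D_t^-(q_t)\mathbf 1\{\sigma=t\}\big]. \tag{A.4}$$

Say that $\sigma$ makes a *mistake* at $t\le\min\{\sigma,T\}$ if its action differs from the Bellman action at $P_{1:t}$. The $t$-th summand of (A.4) is $|D_t(q_t)|$ at a mistake and zero otherwise.

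### A.2 Level sets and anti-concentration

For an absolutely continuous $g$ on $[0,1]$ and a Borel set $J$, the area formula states that

$$\int_0^1|g'(p)|\mathbf 1\{g(p)\in J\}\,dp=\int_J\#g^{-1}(y)\,dy. \tag{A.5}$$

If $f_1$ is Lipschitz and satisfies (M), the left side for $g=f_1$ is at most $C|J|$. Thus (M) implies (N).

For bounded $f_1$, we have $1-\bar b\le m\le C$, and $y\mapsto\log(1+by/r)$ has derivative in $[cb,Cb]$ on $[0,\|f_1\|_\infty]$. So (M) holds exactly when $Z_1$ has a bounded density under $\mathbb P_{\mathcal A}$. By convolution, the same bound then holds for every $Z_t$, which is the assumption behind (2). The same change of variable shows that (N) passes from $f_1$ to $\ell$. For Lipschitz $f_1$ it also gives

$$cb|f_1'|\le|\ell'|\le Kb\quad\text{a.e., for some }K=K(f_1,\bar b).$$

**Lemma A.1.** *Let $f_1$ be absolutely continuous and satisfy (N). Put $\omega(p)=\int_0^1|\ell'(u)|\mathbf 1\{|u-p|\le\delta\}\,du$ and $\bar\omega=\sup_{|u-p|\le\delta}|\ell(u)-\ell(p)|$. For every interval $J$,*

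$$\int_0^1\omega(p)\mathbf 1\{\ell(p)\in J\}\,dp\le2\delta N(|J|+2\bar\omega).$$

*Proof.* If $\ell(p)\in J$ and $|u-p|\le\delta$, then $\ell(u)$ is within $\bar\omega$ of $J$. Integrate over $p$ first, then apply (A.5). □

We also use the Rogozin–Ball bound (Rudelson & Vershynin, 2015, Theorem 1.2): a sum of $i$ independent variables with densities bounded by $M$ has density bounded by $\sqrt2M/\sqrt i$.

**Lemma A.2.** *Let $f_1$ be Lipschitz and satisfy (N). There is a set $\mathcal G\subset[0,1]$ of positive measure, depending only on $f_1$, with the following property. Let $E_j=\{P_s\in\mathcal G\text{ for some }s\le j\}$. If the $P_s$ are i.i.d. under $\mathbb Q$ with a density taking values in $[1/M,M]$, then for every interval $J$,*

$$\mathbb Q(E_j,\ Z_j\in J)\le \frac{C(f_1,\bar b,M)\,|J|}{b\sqrt j}.$$

*Under (M), one may take $\mathcal G=[0,1]$.*

*Proof.* Since $f_1$ is nonconstant, $\mathcal G=\{|f_1'|\ge a_0\}$ has positive measure for some $a_0>0$. By (A.5), $|\{p\in\mathcal G:\ell(p)\in J\}|\le C|J|/b$. Under (M), this inequality also holds for $\mathcal G=[0,1]$. So, given $P_s\in\mathcal G$, the variable $\ell(P_s)$ has density at most $C/b$.

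Condition on which of the first $j$ coordinates lie in $\mathcal G$, and let $Y$ be their number. If $Y\ge1$, the Rogozin–Ball bound shows that $Z_j$ has conditional density at most $C/(b\sqrt Y)$. The variable $Y$ is binomial with success probability at least $|\mathcal G|/M$, so

$$\mathbb E[Y^{-1/2};Y\ge1]\le\Big(\mathbb E\frac{2}{Y+1}\Big)^{1/2}\le\Big(\frac{2M}{(j+1)|\mathcal G|}\Big)^{1/2}.\qquad\square$$

## B STABILITY OF THE STOPPING FAMILY

### B.1 Proof of Proposition 1

At a mistake, $\beta_t$ lies between $Z_t$ and $Z_t(z)$, where $z$ is as in the definition of accuracy. Hence $c_t>0$ and

$$|X_t|\le\min\Big\{Kbt^\gamma\delta,\ \sum_{s\le t}\omega(P_s)\Big\}. \tag{B.1}$$

Fix $j\in\{1,2,4,\dots\}$ with $j\le T$. Put $I=\{t\le T:j\le t<2j\}$ and $\epsilon=\epsilon_j=Kb(2j)^\gamma\delta$. Every mistake in $I$ has $|X_t|<\epsilon$. Let $W_j$ be the sum over $t\in I$ of the summands in (A.4).

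**1. Comparing shifted problems.** Let $\eta\le\zeta$ be stopping times, and let $G\in\mathcal F_\eta$ with $G\subset\{\eta\le T\}$. Set

$$a=\mathbb E_{\mathcal A}[w_\eta-w_\zeta;G]\ge0,\qquad a'=\mathbb E_0[v_\eta-v_\zeta;G]\ge0.$$

Since $r^{-t}q_t=1/L_t$, a change of measure gives, for real $x$,

$$\mathbb E_{\mathcal A}[R_\eta(e^xq_\eta)-R_\zeta(e^xq_\zeta);G]=a-e^xa'.$$

The process $e^xq_t$ has the same transitions as $q_t$. Its optimal stopping problem is therefore solved by stopping when $e^xq_t<c_t$, that is, when $X_t>x$. This has two consequences.

(i) If $X_\eta>x$ on $G$, then stopping at $\eta$ is optimal, so $a\ge e^xa'$.

(ii) If $\zeta$ is the first $t\in[\eta,T]$ with $X_t>x$, then waiting until $\zeta$ is optimal, so $a\le e^xa'$.

**2. All mistakes in one block.** Let $\tau^x=\inf\{t\in[j,T]:X_t>x\}$, and let $H$ be an event determined by $P_{1:j}$.

First consider mistaken continuations. If one occurs at $t\in I$, then $X_t>0$. Also $X_s<\epsilon$ for $j\le s\le t$, because $\sigma$ continued at those times. Thus $\tau^0\le t<\tau^\epsilon$. Take $\eta=\tau^0$, $\zeta=\tau^\epsilon$ and $G=H\cap\{\eta\le T\}$. We have $V=R$ at both times, so by (A.3) these mistakes contribute at most $a-a'$ to $\mathbb E_{\mathcal A}[W_j;H]$. By (i) and (ii), $a'\le a\le e^\epsilon a'$.

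Next consider a mistaken stop. Take $\eta=\sigma$ and $G=H\cap\{\sigma\in I,\ X_\sigma\le0\}$, and let $\zeta$ be the first $t\in[\sigma,T]$ with $X_t>0$. The contribution is $\mathbb E_{\mathcal A}[V_\sigma(q_\sigma)-R_\sigma(q_\sigma);G]=a'-a$. On $G$ we have $X_\sigma>-\epsilon$, so (i) and (ii) give $a\le a'\le e^\epsilon a$. Also $X_s<\epsilon$ for $j\le s\le\sigma$, so $\zeta\le\tau^\epsilon$ on $G$.

In both cases the contribution is at most $(e^\epsilon-1)\min\{a,a'\}$, and $\tau^{-\epsilon}\le\eta\le\zeta\le\tau^\epsilon$ on $G$. Therefore

$$\mathbb E_{\mathcal A}[W_j;H]\le2(e^\epsilon-1)\min\big\{\mathbb E_{\mathcal A}[w_{\tau^{-\epsilon}}-w_{\tau^\epsilon};H],\ \mathbb E_0[v_{\tau^{-\epsilon}}-v_{\tau^\epsilon};H]\big\}.$$

Now

$$w_{\tau^{-\epsilon}}-w_{\tau^\epsilon}=\sum_{t=j}^T(w_t-w_{t+1})\,\mathbf 1\Big\{-\epsilon<\max_{j\le s\le t}X_s\le\epsilon\Big\},$$

and likewise for $v$. Each maximum is $Z_j$ plus a function of $P_{j+1:T}$, possibly equal to $-\infty$. Condition on $P_{j+1:T}$, and use $w_j,v_j\le1+\lambda$. With suprema over intervals $J$ of length $2\epsilon$, we obtain

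$$\mathbb E_{\mathcal A}[W_j;H]\le2(1+\lambda)\epsilon e^\epsilon\min\Big\{\sup_J\mathbb P_{\mathcal A}(H,Z_j\in J),\ \sup_J\mathbb P_0(H,Z_j\in J)\Big\}. \tag{B.2}$$

**3. Paths in $E_j$.** Let $\mathbb Q$ be the product law with marginal density proportional to $\sqrt m$. Both $\mathbb P_{\mathcal A}(E_j,L_j\le1,Z_j\in J)$ and $\mathbb P_0(E_j,L_j>1,Z_j\in J)$ are at most

$$\mathbb E_0\big[\sqrt{L_j};E_j,Z_j\in J\big]=\Big(\int\sqrt m\Big)^j\,\mathbb Q(E_j,Z_j\in J).$$

Since $m-1=b(f_1-1)$ and $f_1\not\equiv1$, we have $\int\sqrt m=1-\frac12\int(\sqrt m-1)^2\le1-cb^2$. Apply (B.2) to $H=E_j\cap\{L_j\le1\}$ and to $H=E_j\cap\{L_j>1\}$. Lemma A.2 gives

$$\mathbb E_{\mathcal A}[W_j;E_j]\le C(1+\lambda)\,\frac{\epsilon^2e^{\epsilon-cb^2j}}{b\sqrt j}.$$

**4. Paths outside $E_j$.** By (A.2) and (B.1),

$$W_j\le e^\epsilon\sum_{t\in I}\sum_{s\le t}\omega(P_s)\mathbf 1\{|X_t|<\epsilon\}.$$

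There are at most $2j^2$ terms. In each, integrate over $P_s$ with the other coordinates fixed. The indicator confines $\ell(P_s)$ to an interval of length $2\epsilon$, and $\bar\omega\le Kb\delta\le\epsilon$. By Lemma A.1, the integral is at most $C\delta\epsilon\le C\epsilon^2/b$.

On $E_j^c$, all of the first $j$ coordinates other than $P_s$ avoid $\mathcal G$. This has probability at most $e^{-c(j-1)}$. Hence

$$\mathbb E_{\mathcal A}[W_j;E_j^c]\le Cj^2e^{-cj}\,\epsilon^2e^\epsilon/b.$$

Combining this with Step 3, there is $\kappa=\kappa(f_1,\bar b)>0$ such that

$$\mathbb E_{\mathcal A}W_j\le C(1+\lambda)\,b\,\delta^2j^{2\gamma-1/2}e^{\epsilon_j-\kappa b^2j}. \tag{B.3}$$

**5. Summing the blocks.** Put $u=2KbT_b^\gamma\delta$. For $j\le T$ we have $j^\gamma\le T_b^\gamma(1+b^2j)$, so $\epsilon_j\le u(1+b^2j)$. If $u\le\kappa/2$, then (B.3) gives

$$\mathcal R_\lambda(\sigma)\le C(1+\lambda)b\delta^2\sum_{j=2^i\le T}j^{2\gamma-1/2}e^{-\kappa b^2j/2}\le C(1+\lambda)\,b\,T_b^{2\gamma-1/2}\delta^2,$$

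because $2\gamma-1/2>0$. If $u>\kappa/2$, then $\mathcal R_\lambda(\sigma)\le1+\lambda\le C(1+\lambda)u^2$. Since $b\sqrt{T_b}\le1$, we have $u^2\le4K^2bT_b^{2\gamma-1/2}\delta^2$, which gives the same bound. □

### B.2 Proof of Proposition 2

The Gaussian isoperimetric inequality (Borell, 1975; Sudakov & Tsirelson, 1978) states that the Euclidean $\delta$-neighbourhood of a Borel set of standard Gaussian measure $x$ has measure at least $\Phi(\Phi^{-1}(x)+\delta)$. Applying $\Phi$ coordinatewise is a contraction that carries Gaussian measure to uniform measure. So, as is well known, the same inequality holds on $[0,1]^T$.

Let $a\ne\alpha$ and $\delta=|\Phi^{-1}(a)-\Phi^{-1}(\alpha)|$. Use the thresholds $\beta_t$ of $\lambda^*$, and put $\mathcal B_t=\{z\in[0,1]^t:\|z-P_{1:t}\|_2\le\delta\}$.

If $a>\alpha$, let $\sigma$ stop at the first $t$ with $\max_{z\in\mathcal B_t}Z_t(z)>\beta_t$. Then $\{\sigma\le T\}$ contains the $\delta$-neighbourhood of $\{\tau^*\le T\}$, so $\mathbb P_0(\sigma\le T)\ge a$.

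If $a<\alpha$, use the minimum in place of the maximum. Then $\{\sigma=\infty\}$ contains the $\delta$-neighbourhood of $\{\tau^*=\infty\}$, so $\mathbb P_0(\sigma\le T)\le a$.

In either case, an independent random choice between $\sigma$ and $\tau^*$ gives a rule $\sigma_a$ of level exactly $a$. By Cauchy–Schwarz, $\sigma_a$ is $(\delta,1/2)$-accurate for $\lambda^*$. Finally,

$$J_w^*(a)\ge J_w(\sigma_a)=J_w^*(\alpha)+\lambda^*(a-\alpha)-\mathcal R_{\lambda^*}(\sigma_a),$$

and Proposition 1 bounds the last term. □

## C REWARD OF THE CALIBRATED POLICY

*Proof of Theorem 1.* We first compare COS with the oracle at the level that COS realizes, and then average over that level.

**1. A fixed multiplier.** Let $\widehat F_n$ be the empirical distribution function of the uniform variables $F_0(S_i^0)$. Put $\delta_n=\sup_p|\widehat F_n(p)-p|+1/(n+1)$. Almost surely, $|\widetilde P_t-P_t|\le\delta_n$ for all $t$. The inequality $\mathbb P(\sup_p|\widehat F_n(p)-p|>x)\le2e^{-2nx^2}$ (Massart, 1990) gives $\mathbb E\delta_n^2\le3/n$.

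Given the reference, $\sigma_\lambda=\tau_\lambda(\widetilde{\mathbf P})$ is $(\delta_n,1)$-accurate for $\lambda$. Averaging Proposition 1 over the reference gives

$$\mathcal R:=\mathcal R_\lambda(\sigma_\lambda)\le(1+\lambda)\varepsilon_n,\qquad\varepsilon_n:=CbT_b^{3/2}/n.$$

**2. Removing the factor $1+\lambda$.** Let $a=G_n(\lambda):=\mathbb P_0(\sigma_\lambda\le T)$, and suppose $a>0$. By (F1), $J_w^*(a)\le V_0(\lambda)+\lambda a$. Hence $J_w^*(a)-J_w(\sigma_\lambda)\le\min\{1,\mathcal R\}$. Since $V_0(\lambda)\ge0$, we also have $(1+\lambda)a\le2+\mathcal R$. It follows that $\mathcal R/(2+\mathcal R)\le\varepsilon_n/a$. As $\min\{1,\mathcal R\}\le3\mathcal R/(2+\mathcal R)$,

$$J_w^*(a)-J_w(\sigma_\lambda)\le3\varepsilon_n/a. \tag{C.1}$$

**3. The realized level.** By (F2) and (F3), $\Gamma(\mathbf P)$ has no atoms under $\mathbb P_0$. The variables $U_t$ make the law of $\widetilde{\mathbf P}$ absolutely continuous, so $\Gamma(\widetilde{\mathbf P})$ has no atoms either. As in Anonymous (2026), the probability integral transform then gives

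$$\hat\alpha:=G_n(\hat\lambda)\sim\mathrm{Beta}(k',k),\qquad k'=B+1-k=\lfloor\alpha(B+1)\rfloor.$$

Thus $\mathbb P_0(\hat\tau\le T)=\mathbb E\hat\alpha=\alpha_B$, and (3) gives $\Delta(\hat\tau)\ge0$.

For $B\ge B_0$ we have $k'-1\ge\alpha B/3$ and $k-1\ge(1-\alpha)B/2$. Hence $\mathbb E[1/\hat\alpha]=B/(k'-1)\le3/\alpha$, and

$$\mathbb E\frac{(\hat\alpha-\alpha)^2}{\hat\alpha(1-\hat\alpha)}=\frac{\alpha^2B}{k'-1}+\frac{(1-\alpha)^2B}{k-1}-1\le\frac{2\alpha}{k'-1}+\frac{1-\alpha}{k-1}\le\frac8B.$$

The function $\Phi'\circ\Phi^{-1}$ is concave and positive on $(0,1)$, so $(\Phi^{-1})'(a)\le C/\{a(1-a)\}$. Integrate this bound, and apply $\log^2(x/y)\le(x-y)^2/(xy)$ to the odds of $a$ and $\alpha$. The result is

$$\{\Phi^{-1}(a)-\Phi^{-1}(\alpha)\}^2\le C\frac{(a-\alpha)^2}{a(1-a)}.$$

Therefore $\mathbb E\{\Phi^{-1}(\hat\alpha)-\Phi^{-1}(\alpha)\}^2\le C/B$.

**4. Combining the bounds.** Condition on the simulated paths and apply (C.1) at $\lambda=\hat\lambda$. Then use Proposition 2 at $a=\hat\alpha$, together with $\lambda^*\le1/\alpha$:

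$$\Delta(\hat\tau)\le\mathbb E[J_w^*(\alpha)-J_w^*(\hat\alpha)]+3\varepsilon_n\mathbb E[1/\hat\alpha]\le\lambda^*(\alpha-\alpha_B)+\frac{Cb\sqrt{T_b}}{B}+\frac{9\varepsilon_n}{\alpha}.\qquad\square$$

## D LOWER BOUNDS

Since $P_t$ has a density, $S_t=F_0^{-1}(P_t)$ almost surely. A distribution-free procedure $\sigma$ is thus a rule whose side information $\xi$ consists of the reference and its seeds. Throughout this appendix, $\lambda=\lambda^*$. Put

$$\phi=\mathbf 1\{\sigma\le T\},\qquad\phi^*=\mathbf 1\{\tau^*\le T\},\qquad d=\mathbb E_0\big[|\phi-\phi^*|\,\big|\,\xi\big].$$

Let $h$ be $\ell$ standardized to have mean zero and variance one under the uniform law. Set

$$\bar Z=T^{-1/2}\sum_{t\le T}h(P_t),\qquad\chi=\mathbb E_0[\phi^*\bar Z].$$

### D.1 Validity forces disagreement with the oracle

**Lemma D.1.** *Suppose $\chi>0$. Every distribution-free rule satisfies $\mathbb Ed^2\ge c'T/(n+T)$, where $c'>0$ depends only on a lower bound for $\chi$ and an upper bound for $\|h\|_\infty$. For $B\ge B_0$, COS also satisfies $\mathbb Ed^2\ge c/B$.*

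*Proof.* Put $\theta_0=\min\{\chi/2,1/\|h\|_\infty\}\le1$, $\theta=\theta_0/\sqrt{n+T}$ and $y=\sqrt{T/(n+T)}$. The score law $\{1+\theta h(F_0(s))\}\,dF_0(s)$ is a continuous probability distribution, so $\sigma$ must be valid under it.

Let $\Lambda_1$ and $\Lambda_2$ be the likelihood ratios of this law against $F_0$, for the reference and for the candidates respectively. They are independent under $\mathbb P_0$. Expanding the products gives $\mathbb E_0\Lambda_1^2\le e$, $\mathbb E_0(\Lambda_2-1)^2\le2\theta_0^2y^2$, and

$$\mathbb E_0(\Lambda_2-1-\theta_0y\bar Z)^2=(1+\theta^2)^T-1-T\theta^2\le(\theta_0y)^4.$$

Validity and Cauchy–Schwarz now yield

$$\begin{aligned}\alpha\ge\mathbb E_0[\Lambda_1\Lambda_2\phi]&=\mathbb E_0[\Lambda_2\phi^*]+\mathbb E_0[\Lambda_1(\phi-\phi^*)]+\mathbb E_0[\Lambda_1(\Lambda_2-1)(\phi-\phi^*)]\\&\ge\big(\alpha+\theta_0y\chi-\theta_0^2y^2\big)-2\|d\|_2-3\theta_0y\|d\|_2^{1/2}.\end{aligned}$$

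For the second term we conditioned on $\xi$. For the third we used $\mathbb E_0(\phi-\phi^*)^2=\mathbb Ed\le\|d\|_2$. Hence $2\|d\|_2+3\theta_0y\|d\|_2^{1/2}\ge\theta_0y\chi/2$, which forces

$$\|d\|_2\ge\min\{\theta_0\chi y/8,\ (\chi/12)^2\}.$$

Since $y\le1$, the first claim follows.

For COS, the conditional mean of $d$ given the simulated paths is at least $|\hat\alpha-\alpha|$. So

$$\mathbb Ed^2\ge\operatorname{Var}\hat\alpha=\frac{kk'}{(B+1)^2(B+2)}\ge \frac cB.\qquad\square$$

We convert disagreement into regret as follows. Suppose $Y\ge0$ is a function of $\mathbf P$ with $\mathbb P_0(Y\le x)\le Mx$ for all $x>0$. Conditioning on $\xi$ gives

$$\mathbb E_0[Y|\phi-\phi^*|]\ge\mathbb E\int_0^\infty(d-Mx)_+\,dx=\frac{\mathbb Ed^2}{2M}. \tag{D.1}$$

### D.2 Proof of Theorem 2

Constants in this proof may depend on $b$, $T$ and $w$.

**1. Positivity of $\chi$.** Let $\phi^{*t}$ be $\phi^*$ with $P_t$ replaced by an independent copy $P_t'$. Since $\phi^*$ is a nondecreasing function of $h(P_1),\dots,h(P_T)$,

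$$\mathbb E_0[\phi^*h(P_t)]=\tfrac12\mathbb E_0\big[(\phi^*-\phi^{*t})(h(P_t)-h(P_t'))\big]\ge0.$$

Equality holds only if $\phi^*=\phi^{*t}$ almost surely. If this held for every $t$, the Efron–Stein inequality would give $\operatorname{Var}\phi^*=0$. But $\operatorname{Var}\phi^*=\alpha(1-\alpha)$. So $\chi>0$.

**2. The cost of disagreement.** Let $Y=\min_{t\le T}|D_t(q_t)|$. Under (M), each $Z_t$ is bounded and has a bounded null density, so $q_t$ also has a bounded null density. By (A.1), $\mathbb P_0(Y\le x)\le Cx$.

If $\phi\ne\phi^*$, then $\sigma$ makes a mistake at time $\min\{\sigma,\tau^*\}$. Using (A.4), then $L_T\ge r^T$, and then (D.1),

$$\mathcal R_{\lambda^*}(\sigma)\ge\mathbb E_{\mathcal A}[Y|\phi-\phi^*|]\ge r^T\,\mathbb E_0[Y|\phi-\phi^*|]\ge c\,\mathbb Ed^2.$$

Both claims follow from (3) and Lemma D.1. □

### D.3 Proof of Theorem 3

In Steps 1 and 2, let $w_t\equiv1$ and $T\le b^{-2}$. Then $c_t=0$ for $t<T$, so $\phi^*=\mathbf 1\{L_T>v_T\}=\mathbf 1\{\bar Z>x^*\}$ for some $x^*$.

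**1. Uniform constants in Lemma D.1.** Under (M), $\ell(P)$ has density at most $C/b$ and range of length at most $Kb$. Its standard deviation therefore lies in $[cb,Kb]$. So $\|h\|_\infty\le C$, and $h(P)$ has density at most $C$. By the Rogozin–Ball bound, $\bar Z$ has null density at most $C$. Consequently,

$$\chi=\mathbb E_0[(\phi^*-\alpha)(\bar Z-x^*)]\ge\min\{\alpha,1-\alpha\}\,\mathbb E_0|\bar Z-x^*|\ge c.$$

**2. The cost of disagreement.** By (F1), the Lagrangian of $\sigma$ is $\mathbb E_{\mathcal A}\phi-\mathbb E_0v_\sigma$. This is at most $\mathbb E_0[(L_T-v_T)\phi]$, with equality for $\tau^*$. Hence

$$\mathcal R_{\lambda^*}(\sigma)\ge\mathbb E_0\big[|L_T-v_T|\,|\phi-\phi^*|\big].$$

Let $g$ be the null density of $\log L_T$. The null density of $L_T$ at $e^z$ is

$$e^{-z}g(z)=\Big(\int\frac1m\Big)^T\tilde g(z),$$

where $\tilde g$ is the density of $\log L_T$ under the product law with marginal proportional to $1/m$. Lemma A.2 with $\mathcal G=[0,1]$ gives $\tilde g\le C/(b\sqrt T)$. Also $\int1/m=1+\int(m-1)^2/m\le1+Cb^2$, and $b^2T\le1$. So $L_T$ has null density at most $C/(b\sqrt T)$.

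By (D.1), $\mathcal R_{\lambda^*}(\sigma)\ge cb\sqrt T\,\mathbb Ed^2$. Part (a) now follows from (3) and Lemma D.1.

**3. General horizons.** Let $T'=\lfloor T_b\rfloor\ge T_b/2$. Take $w_t=1$ for $t\le T'$ and $w_t=\varepsilon\in(0,1)$ for $T'<t\le T$. Given a distribution-free $\sigma$, let $\sigma'$ equal $\sigma$ if $\sigma\le T'$, and $\infty$ otherwise. Then $\sigma'$ is distribution-free for horizon $T'$, and $J_w(\sigma)\le J_w(\sigma')+\varepsilon$. The oracle value for horizon $T$ is at least that for horizon $T'$. Part (a) therefore gives

$$\Delta(\sigma)\ge c\,\frac{b\,T'^{3/2}}{n+T'}-\varepsilon.$$

Letting $\varepsilon\downarrow0$ proves part (b). □

## E ROUGH AND OSCILLATING DENSITIES

*Proof of Proposition 3.* Constants may depend on the fixed instance.

**1. Part (a).** Let $\sigma$ be $(\delta,\gamma)$-accurate for $\lambda$. Now $\bar\omega\le C\min\{1,\delta^\rho\}$. At a mistake, $|X_t|\le\min\{T\bar\omega,\sum_{s\le t}\omega(P_s)\}$. By (A.2), (A.4) and Lemma A.1, uniformly in $\lambda$,

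$$\mathcal R_\lambda(\sigma)\le C\sum_{s\le t\le T}\mathbb E_{\mathcal A}\big[\omega(P_s)\mathbf 1\{|X_t|\le T\bar\omega\}\big]\le C\delta^{1+\rho}.$$

Use this in place of Proposition 1 in Appendices B.2 and C, which use the Lipschitz condition nowhere else. We obtain

$$\Delta(\hat\tau)\le C\big(B^{-1}+\mathbb E\delta_n^{1+\rho}+\mathbb E|\Phi^{-1}(\hat\alpha)-\Phi^{-1}(\alpha)|^{1+\rho}\big).$$

Jensen's inequality and the second-moment bounds of Appendix C give the claim.

**2. The cost of a sign change.** Let $T=1$, $\alpha=1/2$ and $f_1=1+g$, where $|g|\le1$, $g$ is odd about $1/2$, and $g$ has countable level sets. The oracle stops exactly on $\{g>0\}$. Put $\psi(p)=\mathbb P(\hat\tau=1\mid P_1=p)$. Since $\int\psi\le1/2$,

$$\Delta(\hat\tau)=b\int f_1\,(\mathbf 1\{g>0\}-\psi)\ge b\int|g|\,\big|\mathbf 1\{g>0\}-\psi\big|.$$

COS sees $P_1$ only through a $\mathrm{Binomial}(n,P_1)$ rank. Thus $\psi(p)=\sum_i\psi_i\binom nip^i(1-p)^{n-i}$ with $\psi_i\in[0,1]$. Differentiating and applying Cauchy–Schwarz gives $|\psi'(p)|\le\sqrt{n/\{p(1-p)\}}\le3\sqrt n$ on $[1/4,3/4]$.

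Let $u=1/(12\sqrt n)$. Suppose $[p-u,p+u]\subset[1/4,3/4]$, and suppose that for $0<x\le u$ the values $g(p\pm x)$ have opposite signs and modulus $x^\rho$. Since $|\psi(p+x)-\psi(p-x)|\le1/2$, the errors $|\mathbf 1\{g>0\}-\psi|$ at $p\pm x$ sum to at least $1/2$. This interval therefore contributes at least $bu^{1+\rho}/4$ to the last integral bound.

**3. Parts (b) and (c).** For (b), take $g(p)=\operatorname{sign}(1/2-p)\,|p-1/2|^\rho$ and apply Step 2 at $p=1/2$.

For (c), put $p_i=1/2+1/\{4\log(i+2)\}$ for $i\ge1$. On $(1/2,1]$, let $|g|$ be the distance to $\{p_i:i\ge1\}$, with the sign of $g$ changing at each $p_i$. Set $g(1/2)=0$ and extend $g$ oddly. Then $g$ is 1-Lipschitz and has countable level sets.

The gaps $p_i-p_{i+1}$ decrease and have order $1/\{i\log^2(i+2)\}$. For large $n$, Step 2 with $\rho=1$ therefore applies on disjoint intervals around all $p_i$ with $2\le i\le c\sqrt n/\log^2n$. Each interval contributes at least $c/n$, which proves (c). □
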